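\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\diver}{div}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\col}{col}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Grow}{\textnormal{\textsc{Grow}}}
\newcommand{\Z}{\mathbb{Z}}

\title{Recursive Augmentation for Fair Max-Min Diversification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In Fair Max-Min Diversification (FMMD), each of $n$ points in a metric space has one of
$m$ colors, and the task is to select a prescribed number of points of each color so that
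the closest selected pair is as far apart as possible. Mahabadi, Narayanan, and
Sivashankar gave a $6$-approximation that meets the quotas exactly in time
$2^{O(m2^m)}\poly(n)$. We give a short, self-contained proof of a stronger statement:
a deterministic $4$-approximation in time $2^m\poly(n)$. The algorithm repeats a
three-step recursive procedure, which we analyze by a single induction.

The same procedure handles their general model, with overlapping colors and lower and
upper quotas. Combined with integer programming in fixed dimension, it gives a
$4$-approximation in time $2^{O(m2^m)}\poly(n)$, in place of a $6$-approximation in time
$2^{2^{O(m^2)}}\poly(n)$.
\end{abstract}

\section{Introduction}

A good summary of a data set avoids near-duplicates and represents each category of the
data. \emph{Max-Min Diversification} models the first requirement by asking for $k$ points
of a metric space whose smallest pairwise distance is as large as possible. It has a
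greedy $2$-approximation, and any smaller factor is NP-hard to achieve~\cite{RRT94}.
\emph{Fair Max-Min Diversification} (FMMD)~\cite{MMM21} adds the second requirement in
the form of a quota for each of $m$ colors.

Mahabadi, Narayanan, and Sivashankar~\cite{MNS26} proved that FMMD has a constant-factor
approximation that meets every quota and runs in time $f(m)\poly(n)$. Their proof
sparsifies the input, shows that a solution with a close pair admits an improving exchange
of bounded size, and finds such an exchange by exhaustive search in a kernel. For
overlapping colors, they bound the exchange by a second argument, based on Steinitz's
lemma, and build a second kernel.

We prove both of their theorems without any of these steps. Our algorithm grows the
solution one point at a time, and it calls itself to replace the points that stand in the
way. The shorter proof also gives a better approximation factor and better running times.

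\subsection{Problem Formulation}
\label{sec:formulation}

We follow the notation of~\cite{MNS26}. The input contains a set $X$ of $n$ points with a
metric $d$, and the colors are $[m]=\{1,\ldots,m\}$. The \emph{diversity} $\diver(T)$ of
$T\subseteq X$ is the least distance between two distinct points of $T$, or $\infty$ if
$|T|\le1$. Each model below defines which sets are feasible. We assume that a feasible set
exists, and write $\OPT$ for the largest diversity of one. An $\alpha$-approximation
outputs a feasible set of diversity at least $\OPT/\alpha$.

\paragraph{Exact quotas.}
Each point $p$ has a single color $\col(p)$, and $X_i$ is the set of points of color $i$.
Given integers $0\le k_i\le|X_i|$ with sum $k$, the feasible sets are those with exactly
$k_i$ points in each $X_i$.

\paragraph{General case.}
Each point $p$ has a set of colors $\sigma(p)\subseteq[m]$, called its \emph{profile}.
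Given integers $k$ and $0\le\ell_i\le u_i\le k$, the feasible sets are the sets $T$ of size
$k$ with
\[
        \ell_i\le|\{p\in T:i\in\sigma(p)\}|\le u_i\qquad\text{for every }i\in[m].
\]

\subsection{Our Results}

Both of the following algorithms are deterministic and work in every metric space.
\begin{enumerate}[label=(\roman*),leftmargin=*]
    \item \emph{Exact quotas (Theorem~\ref{thm:exact}).}
    We obtain factor $4$ in time $2^m\poly(n)$. This implies Theorem~3.1
    of~\cite{MNS26}, which gives factor $6$ in time $2^{O(m2^m)}\poly(n)$.

    \item \emph{General case (Theorem~\ref{thm:general}).}
    We obtain factor $4$ in time $2^{O(m2^m)}\poly(n)$. This implies Theorem~4.1
    of~\cite{MNS26}, which gives factor $6$ in time $2^{2^{O(m^2)}}\poly(n)$.
\end{enumerate}
The proof of (i) uses no outside result. The proof of (ii) uses one, the Lenstra--Kannan
algorithm for integer programming, which \cite{MNS26} also uses to find its initial
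feasible set.

\subsection{Prior and Related Work}

FMMD is due to Moumoulidou et al.~\cite{MMM21}, whose polynomial-time algorithms achieve
factor $4$ for two colors and $3m-1$ in general. Addanki et al.~\cite{AMMM22} lowered the
latter to $m+1$. Wang et al.~\cite{WMLF23} treated disjoint colors with lower and upper
quotas, obtaining factor $5+\varepsilon$ in time exponential in $k$.

\medskip
Two papers contemporary with~\cite{MNS26} already achieve factor $4$ for exact quotas,
though not in time $f(m)\poly(n)$. Ansari et al.~\cite{AAB26} enumerate exchanges of up to
$(2m+1)^m-1$ points, a bound they derive from Steinitz's lemma. We use their separation
condition, under which selected points are $\OPT/4$ apart and selected points of one color
are $\OPT/2$ apart. Its consequence that a new point is blocked at most once per color is
used both there and in~\cite{MNS26}. Mestre, Trinh, and Wirth~\cite{MTW26} round a linear
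program in time $2^{O(k)}\poly(n)$. They do so by adapting Haxell's alternating-tree
argument for independent transversals~\cite{Hax95}; see also Graf and Haxell~\cite{GH20}.

\medskip
Our procedure is also a form of Haxell's argument, and \cite{MTW26} is its closest
predecessor. The new ingredient is the rule for choosing a candidate point. In
\cite{MTW26} the candidate must avoid the two-step neighborhoods of earlier candidates.
Ours must be far from \emph{all} selected points of the colors reached so far. This limits
the depth of the search to $m$ and lets an induction replace the usual lexicographic
potential. The resulting Lemma~\ref{lem:hall} is an algorithmic Hall-type statement in the
spirit of Aharoni and Haxell~\cite{AH00}. For the general case we start from the integer
program of~\cite{MNS26}, and we apply the standard technique of adding a constraint
whenever a solution cannot be realized, as in Carr et al.~\cite{CFLP00}.

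\subsection{Technical Overview}

Suppose we know $r=\OPT/4$. We keep the selected points $r$ apart, and those of the same
color $2r$ apart.

\paragraph{Adding a point.}
The recursive task is to gain one point of \emph{any} color in a set $I$, without changing
the other color counts. Pick a point $x$ with color in $I$ that is $2r$ away from all
selected points with colors in $I$. By the pigeonhole principle, the optimal solution
contains such a point whenever the colors in $I$ are short of their total quota. The
selected points closer than $r$ to $x$ are its \emph{blockers}. Their colors are distinct
and lie outside $I$.

\paragraph{Removing a blocker.}
Add the colors of the blockers to $I$ and recurse. If the color gained was already in $I$,
the task is done. Otherwise we have a spare point of some blocker's color, and we delete
that blocker. The points added by the recursive call are $2r$ away from the blockers, so
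they cannot block $x$. Thus $x$ loses one blocker in each iteration until it can be
inserted.

\paragraph{The general case.}
An integer program proposes how many points to take of each profile, and we run the same
algorithm with profiles in place of colors. If it fails, it names a set of profiles from
which too many points were requested. We lower the bound on that set and try again.

\section{Preliminaries}

\subsection{Guessing the Threshold}
\label{sec:guess}

Instances with $k\le1$ are solved by enumeration, so let $2\le k\le n$. Then $\OPT$ is one
of the at most $n^2$ distances between input points. We run our algorithms with $r=D/4$ for
every positive distance $D$ and keep the most diverse feasible set found. It is therefore
enough to bound the running time for every $r>0$, and to find a feasible set of diversity
at least $r$ when $r=\OPT/4$.\footnote{If input points may coincide, then $\OPT$ may be
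$0$. In that case all feasible sets are optimal, and we obtain one by filling the quotas
arbitrarily or, in the general case, by solving~\eqref{eq:ip}.}
From now on $r>0$ is fixed.

\subsection{A Packing Bound}

Write $d(x,A)=\min_{p\in A}d(x,p)$, with $d(x,\varnothing)=\infty$. For $Y\subseteq X$, let
\[
        \rho(Y)=\max\{|S|:S\subseteq Y,\ \diver(S)\ge4r\}.
\]
This quantity appears only in the analysis and is never computed.

\begin{lemma}
\label{lem:packing}
If $A,Y\subseteq X$ and $|A|<\rho(Y)$, then some $x\in Y$ has $d(x,A)\ge2r$.
\end{lemma}

\begin{proof}
Let $S$ attain $\rho(Y)$. By the triangle inequality, each point of $A$ is closer than $2r$
to at most one point of $S$. Since $|A|<|S|$, some point of $S$ is left over.
\end{proof}

\section{Exact Quotas}
\label{sec:exact}

For $A\subseteq X$ and $I\subseteq[m]$, let $A_I$ be the set of points of $A$ with color in
$I$. Let $\col(A)$ be the set of colors occurring in $A$, and let
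$\chi(A)=(|A\cap X_i|)_{i\in[m]}$. We write $e_i$ for the $i$th unit vector and
$c(I)=\sum_{i\in I}c_i$ for a vector $c$. After discarding empty color classes, we have
$m\le n$.

\begin{theorem}[Exact quotas]
\label{thm:exact}
In every metric space, exact-quota FMMD has a deterministic $4$-approximation that runs in
time $2^m\poly(n)$.
\end{theorem}

\subsection{Extensions}

Call a set \emph{spread} if any two of its points are at least $r$ apart, and any two of
the same color are at least $2r$ apart. Subsets of spread sets are spread.

\begin{definition}[Extension]
Let $T$ be spread and $I\subseteq[m]$. An \emph{$I$-extension} of $T$ is a spread set
$V\subseteq X$ such that
\begin{enumerate}[label=(E\arabic*),leftmargin=3.5em]
    \item $\chi(V)=\chi(T)+e_i$ for some $i\in I$, and
    \item $T_I\subseteq V$, and $d(y,T_I)\ge2r$ for every $y\in V\setminus T$.
\end{enumerate}
\end{definition}

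An extension may thus replace points of $T$ whose colors lie outside $I$. The following
procedure looks for one. To \emph{abort with $J$} means to stop all pending calls and
report the set of colors $J$.

\begin{center}
\fbox{\begin{minipage}{0.92\linewidth}
$\Grow(T,I)$
\begin{enumerate}[leftmargin=2em,itemsep=2pt,topsep=4pt]
    \item Choose $x\in X_I$ with $d(x,T_I)\ge2r$. If there is none, abort with $I$.
    \item Set $U\gets T$. While the blocker set $B=\{q\in U:d(q,x)<r\}$ is nonempty:
    \begin{enumerate}[label=(\alph*),itemsep=1pt,topsep=2pt]
        \item Set $V\gets\Grow(U,\,I\cup\col(B))$, and let $i$ satisfy
        $\chi(V)=\chi(U)+e_i$.
        \item If $i\in I$, return $V$.
        \item Otherwise let $p$ be the point of $B$ with color $i$, and set
        $U\gets V\setminus\{p\}$.
    \end{enumerate}
    \item Return $U\cup\{x\}$.
\end{enumerate}
\end{minipage}}
\end{center}

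\begin{lemma}
\label{lem:grow}
Let $T$ be spread and $I\subseteq[m]$. Then $\Grow(T,I)$ either returns an $I$-extension of
$T$, or aborts with a set $J\supseteq I$ such that $\rho(X_J)\le|T_J|$. It makes at most
$2^{m-|I|}$ calls in total, counting itself.
\end{lemma}

\begin{proof}
We use downward induction on $|I|$. If Step~1 aborts, then $\rho(X_I)\le|T_I|$ by
Lemma~\ref{lem:packing}. Otherwise we show that the loop maintains the invariant
\begin{equation}
\label{eq:invariant}
        U\text{ is spread},\qquad \chi(U)=\chi(T),\qquad U_I=T_I,\qquad
        d(y,T_I)\ge2r\ \text{ for all }y\in U\setminus T.
\end{equation}
It holds at the start, when $U=T$.

\paragraph{One iteration.}
Assume \eqref{eq:invariant} and $B\ne\varnothing$. No blocker has its color in $I$, since
$d(x,U_I)=d(x,T_I)\ge2r$. (In particular, the loop is never entered in the base case
$I=[m]$.) Any two blockers are less than $2r$ apart, so their colors differ. Hence
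$I'=I\cup\col(B)$ has exactly $|I|+|B|$ elements, and the induction hypothesis applies to
$\Grow(U,I')$.

If that call aborts with $J$, then $J\supseteq I$ and $\rho(X_J)\le|U_J|=|T_J|$, as
required. Otherwise $V$ is an $I'$-extension of $U$. Since $T_I\cup B\subseteq U_{I'}$,
this gives
\begin{equation}
\label{eq:child}
        T_I\cup B\subseteq V,\qquad
        d(y,T_I\cup B)\ge2r\ \text{ for all }y\in V\setminus U.
\end{equation}
Every point of $V\setminus T$ lies in $U\setminus T$ or in $V\setminus U$. So
\eqref{eq:invariant} and \eqref{eq:child} show that $V$ satisfies (E2) for $T$ and $I$. If
$i\in I$, it also satisfies (E1), and Step~2(b) returns an $I$-extension of $T$.

If $i\notin I$, then $i\in\col(B)$, so the blocker $p$ in Step~2(c) exists. It belongs to
$V$ by~\eqref{eq:child}. The set $V\setminus\{p\}$ contains $T_I$ and has the same color
counts as $T$, so it has no other points with colors in $I$. It therefore
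satisfies~\eqref{eq:invariant}. Moreover, by~\eqref{eq:child}, every $y\in V\setminus U$
has
\[
        d(y,x)\ge d(y,p)-d(p,x)>2r-r=r.
\]
Thus the next blocker set is exactly $B\setminus\{p\}$, and the loop terminates.

\paragraph{Leaving the loop.}
If Step~3 is reached, then $d(x,U)\ge r$, $d(x,U_I)\ge2r$, and $\col(x)\in I$. Hence
$x\notin U$ and $U\cup\{x\}$ is spread. By~\eqref{eq:invariant} and the choice of $x$, it is
an $I$-extension of $T$.

\paragraph{The number of calls.}
Put $h=m-|I|$. By induction, an iteration with blocker set $B$ accounts for at most
$2^{h-|B|}$ calls. The sizes $|B|$ in different iterations are distinct and lie between
$1$ and $h$. The total is therefore at most $1+\sum_{s=1}^{h}2^{h-s}=2^h$.
\end{proof}

\subsection{Filling the Quotas}

\begin{lemma}
\label{lem:hall}
Given $c\in\Z_{\ge0}^m$ with $c([m])\le n$, in time $2^m\poly(n)$ one can find either a set
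$T\subseteq X$ with $\chi(T)=c$ and $\diver(T)\ge r$, or a set $J\subseteq[m]$ with
$\rho(X_J)<c(J)$.
\end{lemma}

\begin{proof}
Start from $T=\varnothing$. While some color $a$ has $\chi(T)_a<c_a$, replace $T$ by
$\Grow(T,\{a\})$. By Lemma~\ref{lem:grow}, each replacement keeps $T$ spread and adds $e_a$
to $\chi(T)$, so $\chi(T)\le c$ throughout. If no call aborts, we reach $\chi(T)=c$ after at
most $n$ replacements. If $\Grow(T,\{a\})$ aborts with $J$, then $a\in J$, and so
$\rho(X_J)\le|T_J|<c(J)$. There are at most $n2^{m-1}$ calls altogether, and each takes
polynomial time apart from its recursive calls.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Apply Lemma~\ref{lem:hall} with $c=(k_1,\ldots,k_m)$ for each threshold $r$ from
Section~\ref{sec:guess}. When $r=\OPT/4$, an optimal solution $S$ shows that
$\rho(X_J)\ge|S_J|=c(J)$ for every $J$. The lemma must then produce a feasible set of
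diversity at least $\OPT/4$.
\end{proof}

\section{General Case}
\label{sec:general}

Let $P_1,\ldots,P_\tau$ be the distinct profiles that occur in $X$, so that $\tau\le2^m$.
The classes $Y_t=\{p\in X:\sigma(p)=P_t\}$ partition $X$. For $J\subseteq[\tau]$, put
$Y_J=\bigcup_{t\in J}Y_t$.

\begin{theorem}[General case]
\label{thm:general}
In every metric space, FMMD with overlapping colors and lower and upper quotas has a
deterministic $4$-approximation that runs in time $\tau^{O(\tau)}\poly(n,m)$, and hence in
time $2^{O(m2^m)}\poly(n)$.
\end{theorem}

\subsection{Profile Counts}

By definition, a set $T\subseteq X$ is feasible exactly when its \emph{profile counts}
$c_t=|T\cap Y_t|$ satisfy
\begin{equation}
\label{eq:ip}
        0\le c_t\le|Y_t|\quad(t\in[\tau]),\qquad
        \sum_{t=1}^{\tau}c_t=k,\qquad
        \ell_i\le\sum_{t:\,i\in P_t}c_t\le u_i\quad(i\in[m]).
\end{equation}
We solve systems of this kind with the following classical result.

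\begin{theorem}[Lenstra~\cite{Len83}, Kannan~\cite{Kan87}]
\label{thm:kannan}
Given a system of rational linear inequalities with $N$ variables and encoding length $L$,
a deterministic algorithm finds an integer solution, or reports that there is none, in time
$N^{O(N)}\poly(L)$.
\end{theorem}

\subsection{Finding Counts That Can Be Realized}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Fix a threshold $r$ from Section~\ref{sec:guess}. Keep an integer $b_J$ for each
$J\subseteq[\tau]$, initially equal to $k$, and repeat the following round.
\begin{enumerate}
    \item Find $c\in\Z^\tau$ that satisfies \eqref{eq:ip} and has $c(J)\le b_J$ for all
    $J\subseteq[\tau]$. If there is none, abandon this threshold.
    \item Apply Lemma~\ref{lem:hall} to $c$, with $Y_1,\ldots,Y_\tau$ as the color classes.
    If it produces $T$, output $T$ and stop. If it produces $J$, set $b_J\gets c(J)-1$.
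\end{enumerate}
Any set that is output has diversity at least $r$, and it is feasible because its profile
counts satisfy~\eqref{eq:ip}.

Just before an update we have $\rho(Y_J)<c(J)\le b_J$. So the update strictly decreases
$b_J$, and it preserves the inequality
\[
        b_J\ge\min\{k,\rho(Y_J)\}\ge0.
\]
Hence there are at most $k2^\tau+1$ rounds. When $r=\OPT/4$, an optimal solution $S$ has
$|S\cap Y_J|\le\min\{k,\rho(Y_J)\}\le b_J$ for every $J$, so its profile counts solve the
system in every round. This threshold is therefore never abandoned, and it yields a
feasible set of diversity at least $\OPT/4$.

The system has $\tau$ variables and $O(2^\tau+m)$ constraints, whose entries are integers
of absolute value at most $n$. By Theorem~\ref{thm:kannan} and Lemma~\ref{lem:hall}, a round
takes time $\tau^{O(\tau)}\poly(n,m)$. Multiplying by $k2^\tau+1$ rounds and $n^2$
thresholds gives a bound of the same form.
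\end{proof}

\section{Discussion}

A call $\Grow(T,\{a\})$ inserts at most $2^{m-1}$ points, since each call in the recursion
inserts at most one. This equals the bound on the size of an exchange in~\cite{MNS26}. The
running time drops from doubly to singly exponential because the exchange is built
directly, with no enumeration.

Our argument does not settle whether exact-quota FMMD has a constant-factor approximation
in time polynomial in both $n$ and $m$, as asked in~\cite{MNS26}. It also leaves a gap
between the factor $4$ and the hardness threshold $2$, which Ansari et al.~\cite{AAB26}
attain for two colors.

\section*{AI Disclosure}

This paper, including its proofs, was produced by an AI system. The proofs have not been
refereed or formally verified.

\end{document}
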